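\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\hm}{\widehat{\mu}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tod}{\overset{d}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\logit}{logit}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

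\title{\textbf{Asymptotic normality of monotone infinite random forests
at every subsample size and imbalance ratio}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mayala, Wintenberger, Tillier and Dombry proved that subsampling and
under-sampling Infinite Random Forests (IRFs) are asymptotically normal under a
condition which forces each tree to see a vanishing fraction of the minority
class. We remove this restriction for a class of monotone trees. It contains
nearest neighbours, all trees whose partition is independent of the data, and
their fully grown versions. When the classes overlap, such a forest is
asymptotically normal as soon as its H\'ajek projection is non-degenerate and
satisfies the classical Lindeberg condition. This holds in any dimension, at any
imbalance ratio, and even if every tree uses the whole minority class, in which
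case the forest need not be close to its projection. For vanishing sampling
fractions the condition is also necessary. The proof combines a dimension-free
entropy inequality for the forest weights with a central limit theorem for
functions of independent variables that involves second moments only. We deduce
the limit law of the importance sampling estimator under severe imbalance,
together with confidence intervals.
\end{abstract}

\section{Introduction}

Predicting the probability of a label $Y\in\{0,1\}$ from covariates
$X\in\mathcal X\subset\mathbb R^d$ amounts to estimating
\[
\mu(\x):=\P(Y=1\mid X=\x),\qquad \x\in\mathcal X .
\]
The task is imbalanced when the number $n_1$ of observations with label $1$ is
much smaller than the number $n_0$ of those with label $0$. A common way to adapt
random forests \citep{breiman} to such data is to grow each tree on $s_0$
majority and $s_1$ minority observations, with $s_0$ and $s_1$ comparable.
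Minority observations are scarce, so balanced random forests \citep{clb} take
$s_1$ of the order of $n_1$ and thin out only the majority class.

\citet{mwtd} study the Infinite Random Forest (IRF) that averages over all such
subsamples. They remove the bias due to rebalancing by an Importance Sampling
(IS) step. Let $V_{1,c}$ be the variance of the conditional expectation of a tree
given one observation of class $c$, and $V_1$ its analogue for ordinary
subsamples of size $s$. Their central limit theorems (CLT), Theorems 4.1 and 4.3,
assume respectively
\[
\textbf{(H1)}\quad nV_1\to\infty,
\qquad\qquad
\textbf{(H1')}\quad (n_0\wedge n_1)(V_{1,0}\wedge V_{1,1})\to\infty .
\]
As $s_1V_{1,1}\le1/4$, condition (H1') implies $s_1=o(n_1)$ and excludes the
balanced forests just described. It is checked in that paper for the 1-Nearest
Neighbour (1-NN) rule, and trees drawn independently of the data are proposed for
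future work. \citet{mstw} then treated centered trees with growing leaves, on an
i.i.d.\ rebalanced sample.

Conditions of this type go back to \citet{mh}, \citet{wa} and \citet{pcm}. They
make the forest equivalent to its H\'ajek projection, and checking them requires
a bound on the ratio between the variance of a tree and $sV_1$. \citet{pcm} bound
this ratio by a constant for nearest neighbours, by a power of $\log s$ that
grows with $d$ for axis-aligned non-adaptive trees, and by $O(s)$ for general
linear smoothers. Subsamples of the order of $n$ have been reached for particular
forests without under-sampling. \citet{cku} and \citet{nrt} treat Mondrian and
centered forests whose leaves contain a growing number of points. \citet{sbbp}
obtain rates of Gaussian approximation for non-bagged potential nearest neighbour
forests. They work with a Poisson sample in fixed dimension and need a uniform
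bound on high moments of the weights.

Our first objective is to remove the restriction on the subsample sizes for a
whole class of trees. We call a tree monotone if deleting an observation neither
expels another one from the set of points that vote at $\x$ nor enlarges this
set. For such trees and overlapping classes, the variance of the forest is within
a dimension-free factor of that of its projection (Theorem~\ref{th:var}). If the
number of voters is bounded, the Lindeberg condition for the projection implies
the CLT for the forest at all subsample sizes (Theorem~\ref{th:main}). Every tree
with a data-independent partition can be written with a single voter, whatever
the size of its leaves. Theorem~\ref{th:main} contains Theorems 4.1 and 4.3 of
\citet{mwtd}. It also covers forests that are not asymptotically linear, for
which their normalisation would be wrong.

Our second objective is inference on $\mu(\x)$. We obtain the limit law of the IS
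estimator without assuming that $n_1/n$ has a positive limit, and we give
confidence intervals computed from the forest weights. For instance, the IS
version of the fully grown centered forest with $s_0=s_1=n_1$ is asymptotically
normal around $\mu(\x)$ in every dimension $d\ge2$.

Two known lines of ideas enter the proofs. The weights are controlled by the
entropy method \citep{blm}. Using entropy to compare $L^1$ and $L^2$ norms
follows \citet{fs}, and its efficiency for decreasing functionals was observed on
the Poisson space by \citet{npy}. The new point is that the energies of all the
weights add up to at most the sum of their second moments, so that the inequality
closes on itself. Normality is proved along the lines of second-order Poincar\'e
inequalities \citep{ch08,ch09,lps}, which in their usual form involve fourth
moments. A smoothing step and an asymmetric bound on second differences let us
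work with the Lindeberg condition alone.

Section~\ref{sec:models} recalls the models and Section~\ref{sec:frame} defines
monotone trees. The main results are in Section~\ref{sec:main}, and
Section~\ref{sec:appl} applies them to two families of forests.
Section~\ref{sec:ill} shows by exact examples what fails without the main
hypotheses, and Section~\ref{sec:concl} concludes. The proofs are in
Appendices~\ref{app:tools}--\ref{app:appl}.

\medskip
\noindent\textbf{Notation.} Limits are taken as $n\to\infty$. The distributions,
the dimension, the test point $\x$ and the tree may all depend on $n$. We write
$a\asymp b$ if $a/b$ is bounded away from $0$ and $\infty$. An array
$(\eta_i)_{i\le n}$ is \emph{Lindeberg at scale} $a_n>0$ if
\[
\sum_{i}\E\big[\eta_i^2\,\1\{|\eta_i|>\eps a_n\}\big]=o(a_n^2)
\qquad\text{for every }\eps>0 .
\]

\section{The problem and the models}\label{sec:models}

The data $\mathbf Z=(Z_1,\dots,Z_n)$, $Z_i=(X_i,Y_i)$, are independent. Each tree
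is grown on a random index set $\bS$, independent of $\mathbf Z$.

\subsection{The subsampling model}
Here the $Z_i$ are copies of $(X,Y)$, and $\bS$ is uniform among the subsets of
size $s$, with $1\le s\le n$. The sampling fraction is $\rho:=s/n$.

\subsection{The under-sampling model and the IS procedure}
As in \citet{mwtd} we condition on the labels. The indices are then split into
fixed sets $I_0$, $I_1$ of sizes $n_0\ge n_1\to\infty$. For $i\in I_c$ we have
$Y_i=c$, and $X_i$ has law $P_c$, with density $f_c$ with respect to some
dominating measure. The set $\bS$ is the union of independent uniform subsets of
$I_0$ and $I_1$, of sizes $1\le s_c\le n_c$. We put $s:=s_0+s_1$,
$\rho_c:=s_c/n_c$ and $\rho:=\rho_0\vee\rho_1$. The ratio $n_0/n_1$ may tend to
infinity at any speed.

With $p=\P(Y=1)$, the original and the rebalanced regression functions are
\[
\mu=\frac{pf_1}{(1-p)f_0+pf_1},\qquad \mu^*:=\frac{s_1f_1}{s_0f_0+s_1f_1}.
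\]
The IS procedure maps an estimate of $\mu^*$ to an estimate of $\mu$ through
\[
g_n(z):=\frac{n_1s_0z}{n_0s_1(1-z)+n_1s_0z},\qquad z\in[0,1].
\]

\section{Framework and hypotheses}\label{sec:frame}

\subsection{Infinite Random Forests}
Let $\U$ be a random element and $\tau_1,\tau_2,\dots$ be i.i.d.\ uniform marks,
with $\U$, $(\tau_i)$, $\bS$ and $\mathbf Z$ independent. A \emph{tree} is a
measurable rule which selects, from $\U$ and $(X_i,\tau_i)_{i\in S}$, a set
$R(S)\subset S$ of \emph{voters} at $\x$; the terminology is adapted from
\citet{lj}. The rule does not see the labels and is equivariant under renaming of
the indices. Its prediction is $T(S):=|R(S)|^{-1}\sum_{i\in R(S)}Y_i$, with
$0/0=0$. The trees of \citet{mwtd} correspond to
$R(S)=\{i\in S:X_i\in L_\U(\x)\}$, where $L_\U(\x)$ is the leaf containing $\x$.
In both models the IRF at $\x$ is
\[
\hm:=\E[T(\bS)\mid\mathbf Z]=\sum_{i=1}^n w_iY_i,\qquad
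w_i:=\E\Big[\frac{\1\{i\in R(\bS)\}}{|R(\bS)|}\,\Big|\,\mathbf Z\Big],
\]
and in the under-sampling model the IS estimator is $\hm_{IS}:=g_n(\hm)$.

Set $\xi_i:=\E[\hm\mid Z_i]-\E\hm$ and $\bar w_i:=\E[w_i\mid Z_i]$. The sum
$\sum_i\xi_i$ is the centered H\'ajek projection. We shall compare
\[
\sigma_n^2:=\Var(\hm),\qquad v_n:=\sum_i\E\xi_i^2,\qquad
\phi_n:=\sum_i\E w_i^2,\qquad \kappa_n:=\sum_i\E\bar w_i^2 ,
\]
and we assume $v_n>0$. According to the model, $v_n=s^2V_1/n$ or
$v_n=s_0^2V_{1,0}/n_0+s_1^2V_{1,1}/n_1$. Finally, $\bar T:=\E[T(S)\mid\mathbf Z]$
for a fixed possible value $S$ of $\bS$.

\subsection{Monotone trees}

\begin{dfn}\label{def:mono}
A tree is \emph{monotone} if, for every finite set $S$ and every $j\in S$,
\[
R(S)\setminus\{j\}\subset R(S\setminus\{j\})
\qquad\text{and}\qquad |R(S\setminus\{j\})|\le|R(S)| .
\]
It has \emph{order} $k$ if $|R(S)|\le k$ for every $S$.
\end{dfn}

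In matching theory these two properties of a choice rule are called
substitutability and the law of aggregate demand \citep{hm}. Here are three
families of examples. Ties are always broken by the marks.

\begin{enumerate}
\item \emph{Nearest neighbours.} Rank the observations by a score that depends on
$\U$ and $X_i$, and let the first $k\wedge|S|$ vote. This tree is monotone of
order $k$. It covers $k$-NN for any fixed or random metric, subspace or
projection.
\item \emph{Purely random trees.} Let $L=L_\U(\x)$ be independent of the data, as
for centered, uniform or Mondrian trees of any depth. Let the observation in $L$
with the smallest mark vote, if there is one. Averaging over the marks returns
the mean label in $L$, so the IRF is the usual one. This tree is monotone of
order $1$, however many points $L$ contains.
\item \emph{Fully grown trees.} Draw an infinite binary tree of hyperplane cuts
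independently of the data. Follow it until each leaf holds one observation. When
a cut leaves one side empty, discard it and continue with the cuts of the other
side. Attach to $y\in\mathcal X$ the binary word whose $\ell$-th letter is $1$ if
the $\ell$-th cut on the path of $y$ separates $y$ from $\x$. The observation in
the leaf of $\x$ is the one whose word comes first in lexicographic order. The
partition depends on the covariates, and the tree is monotone of order $1$.
\end{enumerate}

\subsection{Hypotheses}
Below, $M\ge1$ does not depend on $n$.
\begin{enumerate}
\item[\textbf{(L)}] \textbf{Lindeberg condition:} $(\xi_i)$ is Lindeberg at scale
$\sqrt{v_n}$.
\item[\textbf{(O)}] \textbf{Overlap:} in the subsampling model,
$1/M\le\mu\le1-1/M$. In the under-sampling model, $P_0/M\le P_1\le MP_0$ and
$1/M\le s_0/s_1\le M$.
\item[\textbf{(V)}] \textbf{Non-degeneracy:} in the under-sampling model,
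$n_1v_n\ge1/M$. Nothing is required in the subsampling model.
\end{enumerate}
The $\xi_i$ are identically distributed within each sample, so
$\max_i\E\xi_i^2=o(v_n)$. By the Lindeberg--Feller theorem, (L) therefore says
exactly that $\sum_i\xi_i/\sqrt{v_n}$ tends in law to $\mathcal N(0,1)$.
Condition (V) only rules out variances below the parametric order $1/n_1$. For a
monotone tree under (O) it holds for large $n$ whenever the voters localise, in
the sense that
\begin{equation}\label{eq:loc}
\liminf\sum_i\E\big[w_i\1\{X_i\in B_n\}\big]>0
\quad\text{for some sets with }P_1(B_n)\to0;
\end{equation}
see Lemma~\ref{lem:overlap}.

\section{Asymptotic properties of IRFs}\label{sec:main}

\subsection{CLT for subsampling and under-sampling IRFs}

The next two theorems hold in both models. They assume no smoothness of $\mu$ and
nothing about the shape of the leaves.

\begin{thm}\label{th:var}
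Let the tree be monotone, of any order, and assume \textbf{(O)} and \textbf{(V)}.
There is a constant $C$, depending on $M$ only, such that
\[
v_n\le\sigma_n^2\le(1+C\rho)\,v_n,\qquad
\kappa_n/C\le v_n\le e^2\kappa_n,\qquad \rho\Var(\bar T)\le Cv_n .
\]
\end{thm}
\begin{proof}See Appendix~\ref{app:mainproof}.\end{proof}

In the subsampling model the last inequality reads $\Var(\bar T)\le CsV_1$. The
variance ratio of a monotone tree, averaged over its randomisation, is thus
bounded uniformly in $s$ and $d$. We now state the main result.

\begin{thm}\label{th:main}
Suppose that one of the following holds:
\begin{enumerate}
\item[$i)$] the tree is arbitrary and $\rho^2\Var(\bar T)=o(v_n)$;
\item[$ii)$] the tree is monotone of any order, \textbf{(O)} and \textbf{(V)}
hold, and $\rho\to0$;
\item[$iii)$] the tree is monotone of a fixed order $k$, and \textbf{(O)} and
\textbf{(V)} hold. The sampling fractions are arbitrary, and $s=n$ or $s_1=n_1$
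is allowed.
\end{enumerate}
Then \textbf{(L)} implies
\begin{equation}\label{eq:clt}
\frac{\hm-\E\hm}{\sigma_n}\tod\mathcal N(0,1).
\end{equation}
In cases $i)$ and $ii)$, $\sigma_n^2/v_n\to1$ and \textbf{(L)} is also necessary
for \eqref{eq:clt}.
\end{thm}
\begin{proof}See Appendix~\ref{app:mainproof}.\end{proof}

\begin{rem}
Each of (H1) and (H1') gives $v_n/\rho^2\to\infty$, because $v_n=\rho^2nV_1$ or
$v_n=\sum_c\rho_c^2n_cV_{1,c}$. Since $|\xi_i|\le\rho$ and $\Var(\bar T)\le1/4$,
both (L) and $i)$ follow. Theorem~\ref{th:main} therefore contains Theorems 4.1
and 4.3 of \citet{mwtd}. Case $i)$ is the classical projection argument
\citep{pcm}, with the Lindeberg condition made explicit. Cases $ii)$ and $iii)$
are the new ones. In case $iii)$ the forest need not be equivalent to its
projection: Proposition~\ref{prp:ill} has an example with
$\sigma_n^2/v_n\to4/3$.
\end{rem}

\subsection{The two ingredients}

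The first ingredient says that the weights of a monotone forest are, in the
aggregate, of the size of their conditional means.

\begin{prp}\label{prp:ent}
Let the tree be monotone. For any laws of the independent variables $Z_i$, any
law of $\bS$ and any $\lambda>1$,
\[
\sigma_n^2\le\phi_n\le e^2\kappa_n,\qquad
\sum_i\E\big[w_i^2\,\1\{w_i>\lambda\bar w_i\}\big]\le\frac{3\phi_n}{\log\lambda}.
\]
\end{prp}
\begin{proof}See Appendix~\ref{app:ent}.\end{proof}

The second is a general CLT. Let the $Z_i$ be independent with laws $Q_i$ on a
standard Borel space $\mathcal Z$, and let $\nu:=\sum_i\delta_i\otimes Q_i$ on
$\{1,\dots,n\}\times\mathcal Z$. For $\alpha=(i,y)$ and $z\in\mathcal Z^n$, write
$z^\alpha$ for $z$ with its $i$-th coordinate replaced by $y$, and
$\nabla_\alpha f(z):=f(z^\alpha)-f(z)$.

\begin{thm}\label{th:gen}
For each $n$ let $F=F_n(\mathbf Z)$ be bounded, with mean $0$ and variance $1$.
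Assume that, for some constant $C_0$:
\begin{enumerate}
\item[\textbf{(A1)}] $\E\int(\nabla_\alpha F)^2\,\nu(d\alpha)\le C_0$;
\item[\textbf{(A2)}]
$\E\int(\nabla_\alpha F)^2\,\1\{|\nabla_\alpha F|>\eps\}\,\nu(d\alpha)\to0$ for
every $\eps>0$;
\item[\textbf{(A3)}] there are measurable functions $b_{ij}\ge0$ with
$\sum_j\E\big(\sum_{i\ne j}b_{ij}(\mathbf Z)\big)^2\le C_0$ such that, for all
$z$, $\alpha=(i,y)$ and $\beta=(j,y')$ with $i\ne j$,
\[
|\nabla_\alpha\nabla_\beta F(z)|\le
\sum_{z'=z,\,z^\alpha,\,z^\beta,\,z^{\alpha\beta}}\big(b_{ij}(z')+b_{ji}(z')\big).
\]
\end{enumerate}
Then $F\tod\mathcal N(0,1)$.
\end{thm}
\begin{proof}See Appendix~\ref{app:gen}.\end{proof}

Condition (A3) controls the column sums of $(b_{ij})$ only. This matters for
forests. The weight that an observation takes from the others is at most its own
weight, whereas the weight that the others take from it admits no such bound.

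\subsection{CLT for importance sampling IRFs}

We now work in the under-sampling model and begin with the bias.

\begin{prp}\label{prp:bias}
For a monotone tree,
\[
|\E\hm-\mu^*(\x)|\le\sum_i\E\big[w_i\,|\mu^*(X_i)-\mu^*(\x)|\big]
+\P\big(R(\bS)=\emptyset\big)+\frac1{s_0\wedge s_1}.
\]
\end{prp}
\begin{proof}See Appendix~\ref{app:is}.\end{proof}

\begin{thm}\label{th:is}
Assume \textbf{(L)} and one of the cases of Theorem~\ref{th:main}. Let $m_n$ be
bounded away from $0$ and $1$, with $m_n-\E\hm=o(\sigma_n)$, and put
$\mu_n:=g_n(m_n)$. Whatever the imbalance ratio,
\begin{equation}\label{eq:is}
\frac{m_n(1-m_n)}{\mu_n(1-\mu_n)}\cdot\frac{\hm_{IS}-\mu_n}{\sigma_n}
\tod\mathcal N(0,1).
\end{equation}
In cases $ii)$ and $iii)$, the statistic $\widehat\phi:=\sum_iw_i^2$ satisfies
$\widehat\phi/\phi_n\to1$ in probability, and $\phi_n\asymp\sigma_n^2$. If $z_a$
is the standard normal quantile of order $1-a/2$, the interval
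\[
g_n\Big(\big[\hm-z_a\widehat\phi^{1/2},\ \hm+z_a\widehat\phi^{1/2}\big]\cap[0,1]\Big)
\]
then contains $\mu_n$ with probability at least $1-a+o(1)$.
\end{thm}
\begin{proof}See Appendix~\ref{app:is}.\end{proof}

One may take $m_n=\E\hm$. To centre at $\mu_n=\mu(\x)$, note that
\[
\logit g_n^{-1}(\mu(\x))=\logit\mu^*(\x)+\logit p-\logit(n_1/n).
\]
It is therefore enough that $\mu^*(\x)$ stay away from $0$ and $1$ and that
\begin{equation}\label{eq:biascond}
|\E\hm-\mu^*(\x)|+|\logit(n_1/n)-\logit p|=o(\sigma_n).
\end{equation}

\begin{rem}
Suppose that $n_1/n\to p$ and $s_1/s\to p^*$ in $(0,1)$, and let $g$ be the limit
of $g_n$. The variance factor in \eqref{eq:is} is then $g'(\mu^*(\x))^2$. The
factor $V^R(\x)$ printed in Theorem 4.9 of \citet{mwtd} equals $g'(\mu(\x))^2$
and should be corrected accordingly. With their variance for the under-sampling
bagged 1-NN, the limiting variance of its IS version, normalised by
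$\sqrt{2n/s}$, becomes
\[
\mu(\x)(1-\mu(\x))\Big(\frac{p^*}{p}\,\mu(\x)+\frac{1-p^*}{1-p}\,(1-\mu(\x))\Big).
\]
For $p^*>p$ and $0<\mu(\x)<1$, this is below the subsampling value
$\mu(\x)(1-\mu(\x))$ exactly when $\mu(\x)<p$.
\end{rem}

\section{Asymptotic properties of purely random and fully grown forests}
\label{sec:appl}

Both applications are in the under-sampling model.

\subsection{Purely random forests}
For a leaf $L$ independent of the data, define the kernel
\[
\Pi(y):=\E\Big[\frac{\1\{y\in L\}}{1/s_1+P_1(L)}\Big],\qquad
\|\Pi\|^2:=\int\Pi^2\,dP_1 .
\]

\begin{cor}\label{cor:pure}
Assume \textbf{(O)} and $\|\Pi\|\to\infty$. For all sampling fractions,
$\sigma_n^2\asymp\|\Pi\|^2/n_1$, and \eqref{eq:clt} holds if
\[
\int\Pi^2\,\1\big\{\Pi>\eps\sqrt{n_1}\,\|\Pi\|\big\}\,dP_1=o(\|\Pi\|^2)
\qquad\text{for every }\eps>0 .
\]
If $s_1=o(n_1)$, this condition is also necessary.
\end{cor}
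\begin{proof}See Appendix~\ref{app:pure}.\end{proof}

No assumption is made on the law of $L$ beyond these two conditions on $\Pi$. In
particular the leaves may hold a bounded number of points or be often empty.

\subsection{Fully grown centered forests}
Take the fully grown tree on $[0,1)^d$ in which every cell is cut at its midpoint
along a uniformly chosen coordinate. Put $\gamma:=-\log_2(1-1/(2d))$.

\begin{cor}\label{cor:full}
Fix $d\ge2$. Assume that $P_0$ and $P_1$ have Lebesgue densities with values in
$[1/M,M]$, and that $s_0\asymp s_1\to\infty$. Then \eqref{eq:clt} holds for every
choice of $s_1\le n_1$, with
\[
\sigma_n^2\asymp\frac{s_1}{n_1(\log s_1)^{(d-1)/2}} .
\]
Assume moreover that $f_1/f_0$ is $M$-Lipschitz, that
$\logit(n_1/n)-\logit p=O(n_1^{-1/2})$, and that
$n_1(\log s_1)^{(d-1)/2}=o(s_1^{1+2\gamma})$. Then Theorem~\ref{th:is} applies
with $\mu_n=\mu(\x)$.
\end{cor}
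\begin{proof}See Appendix~\ref{app:full}.\end{proof}

The condition on $n_1/n$ is the usual order of binomial fluctuations. The last
condition is met by the balanced choice $s_0=s_1=n_1$. For this forest, (H1')
would require $s_1(\log s_1)^{(d-1)/2}=o(n_1)$.

\section{Illustrations}\label{sec:ill}

The following examples show that case $iii)$ of Theorem~\ref{th:main} becomes
false if $\sigma_n^2$ is replaced by $v_n$. It also becomes false if one drops
(L), (O), monotonicity, or the bound on the order. In all of them $\x=0$ and the
covariates are uniform on $[0,1]^d$.

\begin{prp}\label{prp:ill}
\begin{enumerate}
\item[$a)$] In the under-sampling model let $P_0=P_1$, $s_0=s_1=n_1=o(n_0)$ and
$d\le n_1$. Let the tree be the 1-NN rule along a uniformly chosen coordinate.
Then case $iii)$ holds and $\sigma_n^2/v_n\to4/3$. If $d\to\infty$,
\textbf{(L)} and \eqref{eq:clt} hold. If $d=1$, $\hm$ tends in law to the uniform
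distribution on $[0,1]$.
\end{enumerate}
In the subsampling model with $d=1$ and $s=n$ even, \textbf{(L)} holds but
\eqref{eq:clt} fails in each of the following situations.
\begin{enumerate}
\item[$b)$] \emph{No overlap:} the 1-NN rule with $\mu=\1_{[0,1/2]}$.
\item[$c)$] \emph{No monotonicity:} $\mu=1/2$, and one voter is drawn uniformly
from a leaf. The leaf is $[0,1/2]$ if this interval holds more than $n/2$ points,
and $[0,1]$ otherwise.
\item[$d)$] \emph{Unbounded order:} the $(n/2)$-NN rule, with $\mu=1/4$ on
$[0,1/2]$ and $\mu=3/4$ elsewhere.
\end{enumerate}
\end{prp}
\begin{proof}See Appendix~\ref{app:ill}.\end{proof}

The mechanism in $d)$ is the one found by \citet{stigler} for trimmed means.

\section{Conclusion and perspectives}\label{sec:concl}

For monotone trees of bounded order and overlapping classes, a non-degenerate
H\'ajek projection gives the order of the variance of the forest, and its
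normality is enough for that of the forest. It does not have to approximate the
forest. This allows inference for balanced forests that use every minority
observation in every tree, at any imbalance ratio.

Some questions remain. We give no rate in \eqref{eq:clt}, and we do not claim
that (L) is necessary when $\rho$ stays away from zero. The intervals of
Theorem~\ref{th:is} have the right order of length but are conservative. For
non-monotone rules such as median trees we only have case $i)$, and splits that
use the labels lie outside the framework.

\appendix

\section{Proofs of the two ingredients}\label{app:tools}

We use three standard inequalities for a bounded function $f$ of independent
variables \citep[Chapters 3, 4 and 6]{blm}. Let $f_j$ be any function that does
not depend on $Z_j$, and let $\mathbf Z^{(j)}$ be $\mathbf Z$ with $Z_j$
resampled. The Efron--Stein inequality gives
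\begin{equation}\label{eq:es}
\Var f\le\sum_j\E(f-f_j)^2,\qquad
\Var f\le\sum_j\E\big(f(\mathbf Z)-f(\mathbf Z^{(j)})\big)_+^2 .
\end{equation}
If $0\le f\le f_j$, sub-additivity of entropy and its variational formula give
\begin{equation}\label{eq:mls}
\Ent f:=\E\Big[f\log\frac f{\E f}\Big]\le
\sum_j\E\Big[f\log\frac f{f_j}-f+f_j\Big],
\end{equation}
where terms $f\log(\cdot)$ are $0$ when $f=0$.

We also use the inequalities $(x-a)_+\le x\1\{x>a\}\le2(x-a/2)_+$ for $x,a\ge0$.
They show that $(\eta_i)$ is Lindeberg at scale $a_n$ if and only if
$\sum_i\E(\eta_i^2/a_n^2-\eps)_+\to0$ for all $\eps>0$. By convexity, this
property is preserved by sums, bounded multiples, domination and conditional
expectations.

\subsection{Deleting observations}
A superscript indicates that indices are deleted from $\bS$. Thus $R=R(\bS)$,
$R^j=R(\bS\setminus\{j\})$ and $R^{ij}=R(\bS\setminus\{i,j\})$, and likewise for
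$T$, $\hm$ and the weights. The variables $\hm^j$ and $w_i^j$ do not depend on
$Z_j$.

\begin{lem}\label{lem:del}
For a monotone tree, $a_{ij}:=w_i^j-w_i$ satisfies, for all values of the data,
\begin{equation}\label{eq:del}
a_{ij}\ge0\quad(i\ne j),\qquad \sum_{i\ne j}a_{ij}\le w_j,\qquad
|\hm-\hm^j|\le w_j .
\end{equation}
If the order is $k$, then $b_{ij}:=2\,\P(j\in R,\ i\in R^j\mid\mathbf Z)$
satisfies
\begin{equation}\label{eq:del2}
|\hm-\hm^i-\hm^j+\hm^{ij}|\le b_{ij}+b_{ji},\qquad
\sum_{i\ne j}b_{ij}\le2k^2w_j .
\end{equation}
\end{lem}

\begin{proof}
Fix $\U$, the marks and $\bS$, and put $W_i=\1\{i\in R\}/|R|$. By
Definition~\ref{def:mono}, $W_i^j\ge W_i$ for $i\neq j$, and $R^j=R$ whenever
$j\notin R$. If $j\in R$, then $\sum_{i\ne j}W_i=1-W_j$ and
$\sum_{i\ne j}W_i^j\le1$. Hence $\sum_{i\ne j}(W_i^j-W_i)\le W_j$ in all cases.
Averaging gives the first two claims in \eqref{eq:del}. The third follows from
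\begin{equation}\label{eq:diff}
\hm-\hm^j=w_jY_j-\sum_{i\ne j}a_{ij}Y_i .
\end{equation}

Let $D=T-T^i-T^j+T^{ij}$, so that $|D|\le2$. If $i\notin R^j$, then $i\notin R$,
so $R^i=R$ and $R^{ij}=R^j$, and $D=0$. Thus $D\ne0$ implies $i\in R^j$ and, by
symmetry, $j\in R^i$. It also implies that $i$ or $j$ lies in $R$, since
$j\notin R$ gives $R=R^j\ni i$. This proves the first bound in \eqref{eq:del2}.
The second follows from $|R^j|\le k$ and $\1\{j\in R\}\le kW_j$.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:ent}}\label{app:ent}
The bound $\sigma_n^2\le\phi_n$ follows from \eqref{eq:es} and \eqref{eq:del}.
For the rest we may assume $\phi_n>0$. For $t\in[0,1]$,
\[
t^2\log t^2-t^2+1\le2(1-t)^2 .
\]
Indeed, the right side minus the left side vanishes at $t=1$ and has derivative
$-4(1-t+t\log t)\le0$. Apply \eqref{eq:mls} conditionally on $Z_i$, with
$f=w_i^2$ and $f_j=(w_i^j)^2$, and use this inequality at $t=w_i/w_i^j$. With
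$u_i:=\E[w_i^2\mid Z_i]$ we get, by \eqref{eq:del},
\begin{equation}\label{eq:closed}
\sum_i\E\Big[w_i^2\log\frac{w_i^2}{u_i}\Big]
\le2\sum_j\E\sum_{i\ne j}a_{ij}^2\le2\sum_j\E w_j^2=2\phi_n .
\end{equation}
Let $\widetilde\E[h]:=\phi_n^{-1}\sum_i\E[w_i^2h_i]$. This is the expectation
under a probability on pairs $(i,\mathbf Z)$, for which $w$, $\bar w$ and $u$ are
almost surely positive. Conditioning on $Z_i$ gives
\[
\widetilde\E\Big[\frac{u}{w\bar w}\Big]=1,\qquad
\widetilde\E\Big[\frac{\bar w}{w}\Big]=\frac{\kappa_n}{\phi_n}\le1 .
\]
By \eqref{eq:closed} and Jensen's inequality,
\[
\widetilde\E\log\frac w{\bar w}
=\widetilde\E\log\frac{w^2}u+\widetilde\E\log\frac u{w\bar w}\le2 .
\]
Jensen's inequality again yields
$\kappa_n/\phi_n=\widetilde\E[\bar w/w]\ge e^{-2}$. The negative part of
$\log(w/\bar w)$ is at most $\bar w/w$, so its positive part has mean at most
$3$. Markov's inequality gives the last claim.\qed

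\subsection{Proof of Theorem~\ref{th:gen}}\label{app:gen}
In this proof $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\nu)$,
and always $\alpha=(i,y)$, $\beta=(j,y')$.

\paragraph{Step 0: smoothing.}
For $0<q<1$, let $\N_qf(z)$ be the integral of $f$ under
$\bigotimes_l(q\delta_{z_l}+(1-q)Q_l)$. Let $\N_q^i$ and $\N_q^{ij}$ be the same
operator with the coordinates in superscript left unchanged. These operators
preserve the law of $\mathbf Z$, and
\begin{equation}\label{eq:split}
\N_qf(z)=q\,\N_q^if(z)+(1-q)\int\N_q^if(z^{(i,y)})\,Q_i(dy).
\end{equation}
The last term does not depend on $z_i$. Hence
\begin{equation}\label{eq:comm}
\nabla_\alpha\N_qf=q\,\N_q^i\nabla_\alpha f,\qquad
\nabla_\alpha\nabla_\beta\N_qf=q^2\,\N_q^{ij}\nabla_\alpha\nabla_\beta f
\quad(i\ne j).
\end{equation}
Let $f=\sum_rf_{(r)}$ be the Hoeffding decomposition by degree. Then
$\N_qf=\sum_rq^rf_{(r)}$ and
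$\E\langle\nabla f,\nabla g\rangle=2\sum_rr\,\E[f_{(r)}g_{(r)}]$. It follows that
\begin{gather}
\Cov(f,g)=\int_0^1\E\langle\nabla f,\nabla\N_tg\rangle\,\frac{dt}{2t},
\label{eq:cov}\\
\E(F-\N_qF)^2\le(1-q)\sum_rr\,\E F_{(r)}^2\le C_0(1-q).\label{eq:approx}
\end{gather}
We also need the pointwise bound
\begin{equation}\label{eq:rev}
\|\nabla\N_qf(z)\|^2\le\frac1{1-q}\,\N_q(f^2)(z).
\end{equation}
To prove it, work under the product measure defining $\N_qf(z)$. Let $h_j(y')$ be
the conditional mean of $f$ given that the $j$-th coordinate is $y'$. By
orthogonality, $\sum_j\Var(h_j)\le\N_q(f^2)(z)$. Writing a variance with two
independent copies gives
$\Var(h_j)\ge q(1-q)\int(h_j(y')-h_j(z_j))^2Q_j(dy')$. Since
$\nabla_\beta\N_qf(z)=q(h_j(y')-h_j(z_j))$, \eqref{eq:rev} follows.

Call a sequence of functions $f(\alpha,z)$ \emph{diffuse} if
$\E\int(f(\alpha,\mathbf Z)^2-\eps)_+\nu(d\alpha)\to0$ for all $\eps>0$. As for
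arrays, this is equivalent to $\E\int f^2\1\{|f|>\eps\}d\nu\to0$ for all
$\eps>0$, and it is preserved by sums. If $f$ is diffuse and
$g(\alpha,\cdot)^2\le C\,\N_q^i[f(\alpha,\cdot)^2]$ with $C$ fixed, then $g$ is
diffuse by Jensen's inequality. By (A2) and \eqref{eq:comm}, $\nabla F$ and
$\nabla\N_qF$ are diffuse.

\paragraph{Step 1: the smoothed Hessian is small.}
Fix $q$. Let $H_q$ be the symmetric kernel
$H_q(\alpha,\beta)=\1\{i\ne j\}\nabla_\alpha\nabla_\beta\N_qF(z)$, seen as an
operator on $L^2(\nu)$. We show that
\begin{equation}\label{eq:op}
\E\|H_q\|_{\rm op}^2\to0 .
\end{equation}
Put $r(\alpha):=\|H_q(\alpha,\cdot)\|$. For $j\neq i$ we have
$H_q(\alpha,\beta)=q\nabla_\beta\N_q^i\nabla_\alpha F$. Applying \eqref{eq:rev}
in the coordinates other than $i$ gives
$r(\alpha)^2\le(1-q)^{-1}\N_q^i[(\nabla_\alpha F)^2]$. Hence $r$ is diffuse.

By (A3) and \eqref{eq:comm},
$|H_q(\alpha,\beta)|\le A(\alpha,\beta)+A(\beta,\alpha)$, where
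\[
A(\alpha,\beta):=\1\{i\ne j\}
\sum_{z'=z,\,z^\alpha,\,z^\beta,\,z^{\alpha\beta}}\N_q^{ij}b_{ij}(z').
\]
For $f\ge0$, identity \eqref{eq:split} with coordinate $j$ frozen gives
\[
\int\big[\N_q^{ij}f(z)+\N_q^{ij}f(z^{(i,y)})\big]Q_i(dy)
\le\frac{\N_q^jf(z)}{q(1-q)} .
\]
Use this at $z$ and at $z^\beta$, and sum over $i$. With
$c_j:=\sum_{i\ne j}b_{ij}$,
\[
c(\beta):=\int A(\alpha,\beta)\,\nu(d\alpha)
\le\frac{\N_q^jc_j(z)+\N_q^jc_j(z^\beta)}{q(1-q)},
\qquad\text{so}\qquad \E\|c\|^2\le\frac{4C_0}{q^2(1-q)^2}.
\]
Let $B:=|H_q|\wedge A$. Then
$|H_q(\alpha,\beta)|\le B(\alpha,\beta)+B(\beta,\alpha)$, and therefore
$\|H_q\|_{\rm op}\le2\|B\|_{\rm op}$. For $u\ge0$ with $\|u\|=1$, the function
$Bu(\alpha)=\int B(\alpha,\beta)u(\beta)\nu(d\beta)$ satisfies, by
Cauchy--Schwarz,
\[
0\le Bu\le r,\qquad \int Bu\,d\nu\le\langle c,u\rangle\le\|c\| .
\]
Splitting according to whether $r\le\eps$, we obtain
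\[
\|B\|_{\rm op}^2\le\eps\|c\|+\int r^2\,\1\{r>\eps\}\,d\nu .
\]
Take expectations, let $n\to\infty$ and then $\eps\to0$. This proves
\eqref{eq:op}.

\paragraph{Step 2: inner products of gradients concentrate.}
Fix $q,q'\in(0,1)$. Put $G=\N_qF\pm\N_{q'}F$, $H=H_q\pm H_{q'}$ and
$\Lambda(z)=\|\nabla G(z)\|$. Let $u=\nabla G(z)/\Lambda(z)$, with $u=0$ if
$\Lambda(z)=0$. The difference $\nabla_\beta G(z)-\nabla_\beta G(z^\alpha)$
equals $-H(\alpha,\beta)$ if $j\ne i$, and $\nabla_\alpha G(z)$ if $j=i$. Hence
\[
\Lambda(z)-\Lambda(z^\alpha)\le\langle\nabla G(z)-\nabla G(z^\alpha),u\rangle
=-Hu(\alpha)+\nabla_\alpha G(z)\int u(i,y')\,Q_i(dy').
\]
Since $\sum_i(\int u(i,\cdot)\,dQ_i)^2\le1$, the second inequality in
\eqref{eq:es} gives
\[
\Var\Lambda\le2\,\E\|H\|_{\rm op}^2
+2\,\E\max_i\int(\nabla_{(i,y)}G)^2\,Q_i(dy).
\]
The maximum is at most $\eps+\int((\nabla G)^2-\eps)_+d\nu$, and $\nabla G$ is
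diffuse. With \eqref{eq:op} this yields $\Var\Lambda\to0$. As
$\E\Lambda^2\le4C_0$, we get $\E|\Lambda^2-\E\Lambda^2|\to0$. By polarisation,
\begin{equation}\label{eq:conc}
\E\big|\langle\nabla\N_qF,\nabla\N_{q'}F\rangle
-\E\langle\nabla\N_qF,\nabla\N_{q'}F\rangle\big|\to0 .
\end{equation}

\paragraph{Step 3: the characteristic function.}
Now let $G=\N_qF$, $\varsigma_n^2=\Var G\le1$ and
\[
\Psi:=\int_0^1\nabla\N_{tq}F\,\frac{dt}{2t},\qquad
\Gamma:=\langle\nabla G,\Psi\rangle .
\]
By \eqref{eq:comm}, $\E\|\nabla\N_{tq}F\|^2\le C_0t^2$, so $\E\|\Psi\|^2\le C_0$.
By \eqref{eq:cov}, $\E\Gamma=\varsigma_n^2$. By \eqref{eq:conc} and dominated
convergence in $t$, $\E|\Gamma-\varsigma_n^2|\to0$.

Let $\psi_n(\theta)=\E e^{\mathrm i\theta G}$. Formula \eqref{eq:cov} gives
\[
\psi_n'(\theta)=\mathrm i\,\E[Ge^{\mathrm i\theta G}]
=\mathrm i\,\E\Big[e^{\mathrm i\theta G}
\int\big(e^{\mathrm i\theta\nabla G}-1\big)\Psi\,d\nu\Big].
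\]
We have $|e^{\mathrm ix}-1-\mathrm ix|\le2(|x|\wedge x^2)$. Moreover
$\E\int(\nabla G)^2\wedge(\nabla G)^4\,d\nu\to0$, because $\nabla G$ is diffuse
and $\E\|\nabla G\|^2\le C_0$. By Cauchy--Schwarz, uniformly for bounded
$\theta$,
\[
\psi_n'(\theta)=-\theta\,\E[e^{\mathrm i\theta G}\Gamma]+o(1)
=-\theta\varsigma_n^2\psi_n(\theta)+o(1).
\]
Integrating the derivative of $e^{\varsigma_n^2\theta^2/2}\psi_n(\theta)$ shows
that $\psi_n(\theta)-e^{-\varsigma_n^2\theta^2/2}\to0$. By \eqref{eq:approx},
both $\E|F-G|$ and $1-\varsigma_n$ are at most $\sqrt{C_0(1-q)}$. Therefore
\[
\limsup\big|\E e^{\mathrm i\theta F}-e^{-\theta^2/2}\big|
\le2|\theta|\sqrt{C_0(1-q)},
\]
and it remains to let $q\to1$.\qed

\section{Proofs of the main results}\label{app:main}

\subsection{From the projection to the weights}
In this appendix $C$ denotes constants that depend on $M$ only.

\begin{lem}\label{lem:overlap}
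Let the tree be monotone and assume \textbf{(O)}.
\begin{enumerate}
\item[$a)$] $\kappa_n\le Cv_n$ in the subsampling model, and
$\kappa_n\le C(v_n+1/n_1)$ in the under-sampling model.
\item[$b)$] $\rho\Var(\bar T)\le C\kappa_n$.
\item[$c)$] Under \textbf{(V)}, condition \textbf{(L)} holds if and only if
$(\bar w_i)$ is Lindeberg at scale $\sqrt{v_n}$.
\item[$d)$] In the under-sampling model, \eqref{eq:loc} implies
$n_1v_n\to\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
In both models $\xi_i=\E[\hm-\hm^i\mid Z_i]-\E[\hm-\hm^i]$. By \eqref{eq:del},
$|\xi_i|\le\bar w_i+\E\bar w_i$, which gives the ``if'' part of $c)$.

\emph{Subsampling.} The weights depend on the covariates only. Given $X_i$, the
two possible values of $\xi_i$ thus differ by $\bar w_i$, and each has
probability at least $1/M$. For every $a\ge0$ it follows that
\[
\E[\bar w_i^2\,\1\{\bar w_i>a\}]\le4M\,\E[\xi_i^2\,\1\{|\xi_i|>a/2\}].
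\]
This proves $a)$ and $c)$. For a fixed subsample $S$, the conditional mean weight
of $i\in S$ is $\bar w_i/\rho$. Proposition~\ref{prp:ent} with $\bS=S$ gives
$\Var(\bar T)\le e^2s\,\E\bar w_1^2/\rho^2=e^2\kappa_n/\rho$, which is $b)$.

\emph{Under-sampling.} Fix a subsample $S=S_0\cup S_1$, with $S_c\subset I_c$.
Let $K_c(y)$ be the mean weight in $T(S)$ of an observation of class $c$ located
at $y$, so that $\bar w_i=\rho_cK_c(X_i)$ for $i\in I_c$. Both $K_0(y)$ and
$K_1(y)$ are integrals of the same symmetric nonnegative function of $s-1$ other
covariates. Only the law of one of these covariates differs. Hence
$K_0\le MK_1$. We also have $P_0\le MP_1$, $s_0\le Ms_1$ and $\rho_0\le M\rho_1$.
For every nondecreasing $\chi\ge0$ this gives
\begin{equation}\label{eq:classes}
\sum_{i\in I_0}\E[\bar w_i^2\chi(\bar w_i)]
=s_0\rho_0\int K_0^2\,\chi(\rho_0K_0)\,dP_0
\le M^5\sum_{j\in I_1}\E[\bar w_j^2\chi(M^2\bar w_j)].
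\end{equation}
In the same way, Proposition~\ref{prp:ent} with $\bS=S$ gives
\[
\Var(\bar T)\le e^2\sum_cs_c\int K_c^2\,dP_c\le Cs_1\int K_1^2\,dP_1
\le C\kappa_n/\rho_1,
\]
which proves $b)$.

Now fix $j\in S_1$ and apply Lemma~\ref{lem:del} with $\bS=S$. Let
$h(y)=\E[T(S)-T(S\setminus\{j\})\mid X_j=y]$. Let
$\delta_c(y)=\E[a_{ij}\mid X_j=y]$ for $i\in S_c\setminus\{j\}$, with
$\delta_1=0$ if $s_1=1$. By \eqref{eq:diff} and \eqref{eq:del},
\[
h=K_1-(s_1-1)\delta_1\ge s_0\delta_0 .
\]
Exchange the covariates of an index in $S_0$ and an index in
$S_1\setminus\{j\}$. This multiplies the joint density by at most $M^2$, and the
tree ignores the labels, so $\delta_1\le M^2\delta_0$. Consequently
$0\le h\le K_1\le(1+M^3)h$. Moreover $\int h\,dP_1\le\int K_1\,dP_1\le1/s_1$,
because the weights sum to at most one. Since
$\xi_j=\rho_1(h(X_j)-\int h\,dP_1)$, we obtain
\begin{equation}\label{eq:wxi}
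\bar w_j\le(1+M^3)\big(|\xi_j|+1/n_1\big),\qquad j\in I_1 .
\end{equation}
Together with \eqref{eq:classes}, this proves $a)$. Under (V) we have
$1/n_1=o(\sqrt{v_n})$, so \eqref{eq:wxi} and \eqref{eq:classes} also give the
``only if'' part of $c)$. Finally,
\[
\sum_i\E[w_i\1\{X_i\in B_n\}]\le Cs_1\int_{B_n}K_1\,dP_1
\le C\sqrt{n_1\kappa_nP_1(B_n)} .
\]
So \eqref{eq:loc} implies $n_1\kappa_n\to\infty$, and $d)$ follows from $a)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:var} and \ref{th:main}}
\label{app:mainproof}
Write the Hoeffding decomposition $\E[T(S)\mid\mathbf Z]=\sum_{A\subset S}t_A$.
By symmetry, $t_A$ does not depend on which possible value $S\supset A$ of $\bS$
is used. With $\pi_A=\P(A\subset\bS)\le\rho^{|A|}$, we have
$\hm=\sum_A\pi_At_A$ and $\Var(\bar T)=\sum_{A\ne\emptyset}\pi_A\E t_A^2$. Hence,
for any tree,
\begin{equation}\label{eq:hoeff}
\Var\Big(\hm-\sum_i\xi_i\Big)=\sigma_n^2-v_n
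=\sum_{|A|\ge2}\pi_A^2\,\E t_A^2\le\rho^2\Var(\bar T).
\end{equation}
For a monotone tree under (O) and (V), Lemma~\ref{lem:overlap} gives
$\kappa_n\le Cv_n$ and $\rho\Var(\bar T)\le Cv_n$. Proposition~\ref{prp:ent}
gives $v_n\le\sigma_n^2\le e^2\kappa_n$. With \eqref{eq:hoeff}, this proves
Theorem~\ref{th:var}.

In case $i)$ of Theorem~\ref{th:main}, \eqref{eq:hoeff} shows that
$\sigma_n^2/v_n\to1$ and that \eqref{eq:clt} is equivalent to the asymptotic
standard normality of $\sum_i\xi_i/\sqrt{v_n}$, that is, to (L). By
Theorem~\ref{th:var}, case $ii)$ implies case $i)$.

Consider case $iii)$ and assume (L). The four quantities $v_n$, $\sigma_n^2$,
$\phi_n$ and $\kappa_n$ are of the same order. By Lemma~\ref{lem:overlap},
$(\bar w_i)$ is Lindeberg at scale $\sigma_n$. Proposition~\ref{prp:ent} gives,
for $\lambda>1$,
\begin{equation}\label{eq:wlind}
\sum_i\E[w_i^2\,\1\{w_i>\eps\sigma_n\}]\le\frac{3\phi_n}{\log\lambda}
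+\lambda^2\sum_i\E[\bar w_i^2\,\1\{\bar w_i>\eps\sigma_n/\lambda\}].
\end{equation}
Letting $n\to\infty$ and then $\lambda\to\infty$, we see that $(w_i)$ is
Lindeberg at scale $\sigma_n$. So far the order of the tree has played no role.

We apply Theorem~\ref{th:gen} to $F=(\hm-\E\hm)/\sigma_n$. Since $\hm^i$ does not
depend on $z_i$, \eqref{eq:del} gives
$|\nabla_\alpha\hm(z)|\le w_i(z)+w_i(z^\alpha)$. This yields (A1) and (A2). Next,
\[
\nabla_\alpha\nabla_\beta\hm=\nabla_\alpha\nabla_\beta(\hm-\hm^i-\hm^j+\hm^{ij}),
\]
because each added term is free of $z_i$ or of $z_j$. By \eqref{eq:del2}, (A3)
holds with the functions $b_{ij}/\sigma_n$, whose column sums have total second
moment at most $4k^4\phi_n/\sigma_n^2=O(1)$. This proves \eqref{eq:clt}.\qed

\subsection{Proofs of Proposition~\ref{prp:bias} and Theorem~\ref{th:is}}
\label{app:is}

\begin{proof}[Proof of Proposition~\ref{prp:bias}]
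Let $K(y)$ be the mean weight of a point at $y$ accompanied by $s_0-1$ majority
and $s_1-1$ minority points. Apply \eqref{eq:del} to a fixed subsample from which
one point of class $1-c$ is deleted. The mean weight of that point is at most
$1/s_{1-c}$, so
\[
K\ge K_c,\qquad s_c\int(K-K_c)\,dP_c\le1/s_{1-c}.
\]
Now
\[
\sum_i\E[w_i(Y_i-\mu^*(X_i))]=s_1\int K_1(1-\mu^*)\,dP_1-s_0\int K_0\,\mu^*\,dP_0 .
\]
The right side vanishes if $K_0$ and $K_1$ are replaced by $K$, because
$s_1(1-\mu^*)f_1=s_0\mu^*f_0$. It therefore lies in $[-1/s_0,1/s_1]$. The claim
follows, since $\sum_i\E w_i=1-\P(R(\bS)=\emptyset)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:is}]
As $\hm\in[0,1]$, \eqref{eq:clt} forces $\sigma_n\to0$. Let
$\theta=n_1s_0/(n_0s_1)$ and $D(z)=1-z+\theta z$. A direct computation gives
\[
g_n(\hm)-\mu_n=\frac{\mu_n(1-\mu_n)}{m_n(1-m_n)}\,\frac{D(m_n)}{D(\hm)}\,(\hm-m_n).
\]
If $\delta\le m_n\le1-\delta$, then $D(m_n)\ge\delta(1+\theta)$. Hence
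$|D(\hm)/D(m_n)-1|\le|\hm-m_n|/\delta$ whatever the value of $\theta$, and this
tends to $0$ in probability. Slutsky's lemma gives \eqref{eq:is}.

Let $\widehat\phi^{\,j}=\sum_{i\ne j}(w_i^j)^2$ and $w_{\max}=\max_iw_i$. By
\eqref{eq:del},
\[
\widehat\phi-\widehat\phi^{\,j}
=w_j^2-\sum_{i\ne j}a_{ij}^2-2\sum_{i\ne j}w_ia_{ij}
\in[-2w_jw_{\max},\,w_j^2].
\]
So $|\widehat\phi^{1/2}-(\widehat\phi^{\,j})^{1/2}|\le
2w_jw_{\max}/\widehat\phi^{1/2}$, both sides being $0$ if $\widehat\phi=0$. By
\eqref{eq:es}, $\Var(\widehat\phi^{1/2})\le4\,\E w_{\max}^2$. This is
$o(\phi_n)$, since $(w_i)$ is Lindeberg at scale $\sigma_n$ by \eqref{eq:wlind}.
As $\E\widehat\phi=\phi_n$, we get $\widehat\phi/\phi_n\to1$ in probability. The
coverage statement follows from \eqref{eq:clt}, from $\sigma_n^2\le\phi_n$, and
from the fact that $g_n$ is increasing.
\end{proof}

\section{Proofs of Sections~\ref{sec:appl} and \ref{sec:ill}}\label{app:appl}

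\subsection{Proof of Corollary~\ref{cor:pure}}\label{app:pure}
We have $K_1(y)=\E[\1\{y\in L\}/(1+J)]$, where $J$ counts the other points of the
subsample in $L$. Given $L$, it is a sum of independent Bernoulli variables with
mean $m=s_0P_0(L)+(s_1-1)P_1(L)\asymp s_1P_1(L)$. Therefore
\[
\frac1{1+m}\le\E\Big[\frac1{1+J}\,\Big|\,L\Big]=\int_0^1\E[t^J\mid L]\,dt
\le\int_0^1e^{-(1-t)m}dt\le\frac2{1+m}.
\]
Hence $\bar w_j\asymp\Pi(X_j)/n_1$ for $j\in I_1$, and
$\kappa_n\asymp\|\Pi\|^2/n_1$ by \eqref{eq:classes}. Since
$n_1\kappa_n\to\infty$, Lemma~\ref{lem:overlap}$\,a)$ gives (V) for large $n$.
Theorem~\ref{th:var} then gives $\sigma_n^2\asymp v_n\asymp\kappa_n$. By
Lemma~\ref{lem:overlap}$\,c)$ and \eqref{eq:classes}, the stated condition is
equivalent to (L). Apply cases $iii)$ and $ii)$ of Theorem~\ref{th:main}.\qed

\subsection{Proof of Corollary~\ref{cor:full}}\label{app:full}
Condition (O) holds with a larger constant. Below, $c,C>0$ do not depend on $n$
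or $\ell$. Let $\mathcal C_\ell$ be the cell of depth $\ell$ that contains $\x$
in the infinite tree of cuts. Its volume is $2^{-\ell}$. Put
$\pi_\ell(y)=\P(y\in\mathcal C_\ell)$ and $\ell_0=\lceil\log_2s\rceil$.

A point that is alone in $\mathcal C_{\ell_0}$ is the voter. If the voter lies in
$\mathcal C_\ell\setminus\mathcal C_{\ell+1}$, then $\mathcal C_{\ell+1}$ is
empty. For large $s$ and $y\ne\x$, this gives
\begin{equation}\label{eq:Kfull}
c\,\pi_{\ell_0}(y)\le K_1(y)\le\sum_{\ell\ge0}\pi_\ell(y)\,e^{-cs2^{-\ell}}.
\end{equation}

We compute the norms of $\pi_\ell$ through overlaps of independent cells, as
\citet{klus} does for two cells. Let $J^1,J^2,J^3$ be independent multinomial
vectors with $\ell$ trials and $d$ equally likely outcomes. They count the cuts
along each coordinate, so for $r\in\{2,3\}$,
\[
\int\pi_\ell^r=\E\,2^{-\sum_{a=1}^d\max_{t\le r}J_a^t},\qquad
\sum_{a=1}^d\max_{t\le r}J_a^t\ge\ell+\frac14\sum_{t=2}^r|J^t-J^1|_1 .
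\]
The inequality follows from $\sum_a(J_a^1\vee J_a^t)=\ell+|J^t-J^1|_1/2$. By
Stirling's formula the atoms of $J^t$ are at most $C(1+\ell)^{-(d-1)/2}$.
Conditioning on $J^1$ and using $\sum_{u\in\mathbb Z^d}2^{-|u|_1/4}<\infty$, we
get
\[
\int\pi_\ell^r\le C\,2^{-\ell}(1+\ell)^{-(r-1)(d-1)/2}.
\]
By Chebyshev's inequality, $J^1$ puts half of its mass on at most
$C(1+\ell)^{(d-1)/2}$ points. By Cauchy--Schwarz it follows that
\[
\int\pi_\ell^2\ge2^{-\ell}\,\P(J^1=J^2)\ge c\,2^{-\ell}(1+\ell)^{-(d-1)/2}.
\]
Insert these bounds in \eqref{eq:Kfull}. For the upper bound, use Minkowski's
inequality, the bound $(1+\ell_0)/(1+\ell)\le1+|\ell-\ell_0|$, and the
convergence of $\sum_{t\in\mathbb Z}2^{t/r}(1+|t|)^de^{-c2^t}$. With
\eqref{eq:classes}, this yields
\[
\kappa_n\asymp\rho_1(\log s)^{-(d-1)/2},\qquad
\sum_i\E\bar w_i^3\le C\rho_1^2(\log s)^{-(d-1)} .
\]
Thus $n_1\kappa_n\to\infty$, so (V) holds for large $n$ and
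$\sigma_n^2\asymp v_n\asymp\kappa_n$. Moreover
\[
\kappa_n^{-3/2}\sum_i\E\bar w_i^3\le C\sqrt{\rho_1}\,(\log s)^{-(d-1)/4}\to0 .
\]
Lemma~\ref{lem:overlap}$\,c)$ gives (L), and case $iii)$ of
Theorem~\ref{th:main} gives \eqref{eq:clt}.

The expected diameter of $\mathcal C_\ell$ is at most
$d(1-1/(2d))^\ell=d\,2^{-\gamma\ell}$. The expected distance from $\x$ to the
voter is therefore at most
$\sum_\ell d\,2^{-\gamma\ell}e^{-cs2^{-\ell}}\le Cs^{-\gamma}$. There is always a
voter, $\mu^*$ is $C$-Lipschitz and $\gamma<1$. Proposition~\ref{prp:bias} thus
gives $\E\hm-\mu^*(\x)=O(s^{-\gamma})$, which is $o(\sigma_n)$ by assumption.
Since also $n_1^{-1/2}=o(\sigma_n)$, condition \eqref{eq:biascond} holds.\qed

\subsection{Proof of Proposition~\ref{prp:ill}}\label{app:ill}
$a)$ The forest is the average of $d$ i.i.d.\ copies of the forest for $d=1$, and
the same holds for its projection. Let $d=1$ and $m=n_1$. Given the minority
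sample, $\hm$ has mean $(1-\min_{j\in I_1}X_j)^m$, which is uniform on $[0,1]$.
Its conditional variance is that of a U-statistic in the majority sample, hence
at most $\rho_0/4\to0$. So $\hm$ has a uniform limit and $\sigma_n^2\to1/12$.

For $j\in I_1$, the function $y\mapsto\E[\hm\mid X_j=y]$ has derivative
$-m(1-y)^{2m-2}$. Up to a constant it equals $\frac m{2m-1}(1-y)^{2m-1}$. The
majority class contributes at most $\rho_0/4$ to $v_n$, so
\[
v_n=\frac{m^3}{(2m-1)^2}\Big(\frac1{4m-1}-\frac1{4m^2}\Big)+o(1)\to\frac1{16}.
\]
For general $d\le n_1$, both variances are divided by $d$. This gives (V) and the
limit $4/3$. For $d=1$ the projection has a bounded fourth moment, being a sum of
independent centered terms bounded by $1$ with total variance at most $1/4$. When
$d\to\infty$, the projection is therefore asymptotically normal by Lyapunov's
theorem. This is (L), and Theorem~\ref{th:main} applies.

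\medskip
$b)$ Here $\hm=\1\{\min_iX_i\le1/2\}$ takes two values, so \eqref{eq:clt} fails.
Since $|\xi_i|=2^{-n}=\sqrt{v_n/n}$, (L) holds.

\medskip
$c)$ and $d)$ In both cases $w_i\le2/n$ and $\sum_iw_i=1$. Moreover
$|\xi_i|\le4/n$: in $c)$ because $\xi_i=(Y_i-1/2)\bar w_i$, and in $d)$ because
$|\xi_i|\le\bar w_i+\E\bar w_i$. Also
\[
v_n\ge\sum_i\E\Var(\xi_i\mid X_i)\ge\frac3{16}\,\kappa_n\ge\frac3{16n}.
\]
So (L) holds. Let $J$ be the number of points in $[0,1/2]$, and apply the CLT to
the labels given the covariates.

In $c)$, $\sqrt n(\hm-1/2)$ tends in law to the equal mixture of
$\mathcal N(0,1/2)$ and $\mathcal N(0,1/4)$. In $d)$,
\[
\sqrt n\Big(\hm-\frac14\Big)=\frac2{\sqrt n}\sum_{i\in R}(Y_i-\mu(X_i))
+\frac{(n/2-J)_+}{\sqrt n}\tod\sqrt{3/8}\,G+\frac12\,G'_+ ,
\]
where $G$ and $G'$ are independent standard normal variables. Neither limit is
Gaussian, the second by Cram\'er's decomposition theorem. By convergence of
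types, \eqref{eq:clt} fails.\qed

\begin{thebibliography}{99}\small

\bibitem[Boucheron et~al.(2013)]{blm}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A
Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Breiman(2001)]{breiman}
L.~Breiman. Random forests. \emph{Machine Learning}, 45:5--32, 2001.

\bibitem[Cattaneo et~al.(2023)]{cku}
M.~D. Cattaneo, J.~M. Klusowski and W.~G. Underwood. Inference with Mondrian
random forests. arXiv:2310.09702, 2023.

\bibitem[Chatterjee(2008)]{ch08}
S.~Chatterjee. A new method of normal approximation. \emph{Annals of
Probability}, 36:1584--1610, 2008.

\bibitem[Chatterjee(2009)]{ch09}
S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e
inequalities. \emph{Probability Theory and Related Fields}, 143:1--40, 2009.

\bibitem[Chen et~al.(2004)]{clb}
C.~Chen, A.~Liaw and L.~Breiman. Using random forest to learn imbalanced data.
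Technical report, University of California, Berkeley, 2004.

\bibitem[Falik and Samorodnitsky(2007)]{fs}
D.~Falik and A.~Samorodnitsky. Edge-isoperimetric inequalities and influences.
\emph{Combinatorics, Probability and Computing}, 16:693--712, 2007.

\bibitem[Hatfield and Milgrom(2005)]{hm}
J.~W. Hatfield and P.~R. Milgrom. Matching with contracts. \emph{American
Economic Review}, 95:913--935, 2005.

\bibitem[Klusowski(2021)]{klus}
J.~M. Klusowski. Sharp analysis of a simple model for random forests. In
\emph{AISTATS}, 2021.

\bibitem[Last et~al.(2016)]{lps}
G.~Last, G.~Peccati and M.~Schulte. Normal approximation on Poisson spaces:
Mehler's formula, second order Poincar\'e inequalities and stabilization.
\emph{Probability Theory and Related Fields}, 165:667--723, 2016.

\bibitem[Lin and Jeon(2006)]{lj}
Y.~Lin and Y.~Jeon. Random forests and adaptive nearest neighbors. \emph{Journal
of the American Statistical Association}, 101:578--590, 2006.

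\bibitem[Mayala et~al.(2024)]{mwtd}
M.~Mayala, O.~Wintenberger, C.~Tillier and C.~Dombry. Infinite random forests for
imbalanced classification tasks. arXiv:2408.01777, 2024.

\bibitem[Mayala et~al.(2025)]{mstw}
M.~Mayala, E.~Scornet, C.~Tillier and O.~Wintenberger. Asymptotic normality of
infinite centered random forests -- application to imbalanced classification.
arXiv:2506.08548, 2025.

\bibitem[Mentch and Hooker(2016)]{mh}
L.~Mentch and G.~Hooker. Quantifying uncertainty in random forests via confidence
intervals and hypothesis tests. \emph{Journal of Machine Learning Research},
17(26):1--41, 2016.

\bibitem[Neumeyer et~al.(2025)]{nrt}
N.~Neumeyer, J.~Rabe and M.~Trabs. Asymptotic confidence bands for centered
purely random forests. arXiv:2511.13199, 2025.

\bibitem[Nourdin et~al.(2019)]{npy}
I.~Nourdin, G.~Peccati and X.~Yang. Restricted hypercontractivity on the Poisson
space. arXiv:1904.08211, 2019.

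\bibitem[Peng et~al.(2022)]{pcm}
W.~Peng, T.~Coleman and L.~Mentch. Rates of convergence for random forests via
generalized U-statistics. \emph{Electronic Journal of Statistics}, 16:232--292,
2022.

\bibitem[Shi et~al.(2024)]{sbbp}
Z.~Shi, C.~Bhattacharjee, K.~Balasubramanian and W.~Polonik. Multivariate
Gaussian approximation for random forest via region-based stabilization.
arXiv:2403.09960, 2024.

\bibitem[Stigler(1973)]{stigler}
S.~M. Stigler. The asymptotic distribution of the trimmed mean. \emph{Annals of
Statistics}, 1:472--477, 1973.

\bibitem[Wager and Athey(2018)]{wa}
S.~Wager and S.~Athey. Estimation and inference of heterogeneous treatment
effects using random forests. \emph{Journal of the American Statistical
Association}, 113:1228--1242, 2018.

\end{thebibliography}
\end{document}
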